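\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{claim}{\bf Claim}
\newtheorem{example}{\bf Example}

\title{\LARGE \bf The Switching Threshold of Congestion Games with Resource Reuse and Polynomially Decaying Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a congestion game with resource reuse (CG-RR), the payoff $g(n)$ that a user draws from a channel depends on the number $n$ of users of that channel in its interference neighborhood. Selfish updates converge when there are two channels, but with three they may cycle and a Nash equilibrium need not exist. In this paper we determine how much reluctance to switch restores convergence. We allow arbitrary user- and channel-specific payoffs with $g\ge0$ non-increasing and $n^dg(n)$ non-decreasing. Suppose each user occupies at most $k$ channels and has at most $\alpha$ mutually non-interfering neighbors. The least $\rho$ such that updates gaining a factor above $\rho$ terminate in all such games is $(ek\alpha+c)^d$ with $|c|<e$. The guarantee does not depend on the number of channels or the density of users, and for any fixed larger $\rho$, best responses of $N$ users terminate in $O(N\log N)$ steps. For $k=d=1$ we also show that centralized computation can gain only a constant factor: finding a $\rho$-approximate pure equilibrium is PPAD-hard for $2\le\rho<\alpha-1$, even when one is known to exist. For $\rho$ below about $\sqrt\alpha/2$ there may be none, even with three channels.
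\end{abstract}

\section{Introduction}

This paper is concerned with the convergence of selfish channel selection in wireless networks with spatial reuse. Our model is the {\em congestion game with resource reuse} (CG-RR) of Liu, Ahmad and Wu \cite{LAW}. Users are the nodes of an interference graph, and each is congested only by those neighbors who share its channel.

The question raised in \cite{LAW} is which networks guarantee the finite improvement property (FIP) or a pure Nash equilibrium (NE). The FIP was proved there for two channels and for identical channels, and was shown to fail for three channels. It later turned out that five users and three channels can already fail to have an NE \cite{Tekin}. This leaves open what can be guaranteed in the motivating application, where there are many channels, their quality differs from user to user, and the graph is dictated by where the users happen to be.

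A familiar remedy for oscillation is hysteresis: a device changes channel only if its payoff grows by more than a factor $\rho$. With time-shared channels, a factor equal to the size of the largest neighborhood is trivially enough. That factor, however, grows without bound as the network becomes crowded.

We show that the size of a neighborhood is the wrong parameter. What matters is the {\em reuse number} $\alpha$, the largest number of mutually non-interfering users within one neighborhood. It is $1$ in a classical congestion game and at most $5$ in a unit disk graph of any density. Suppose that users occupy one channel each and that $ng(n)$ is non-decreasing for every payoff function $g$, as it is under time sharing. Our results are then as follows.
\begin{enumerate}
\item If $\rho\ge e(\alpha+1)$, selfish updates terminate from every state and in every order. For fixed $\alpha$, best responses do so in $O(N\log N)$ steps (Theorem~\ref{thm:upper}).
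\item If $\alpha\ge2$ and $\rho\le e(\alpha-1)$, they can cycle, given enough channels (Theorem~\ref{thm:lower}).
\item If $2\le\rho<\alpha-1$, finding a stable state by any method is PPAD-hard, even when one exists (Theorem~\ref{thm:ppad}).
\item If $\alpha\ge17$ and $\rho<\lfloor\sqrt{\alpha-1}/2\rfloor$, a stable state may not exist, even with three channels (Theorem~\ref{thm:none}).
\end{enumerate}
The first two results are proved for users that occupy up to $k$ channels and for any polynomial rate of decay. The first also extends to weighted and asymmetric interference.

Our starting point is an idea of \cite{LAW}: by pairing two changes of the same user, one can replace a comparison of payoffs with a count of neighbors. We pair a user's arrival on a channel with its departure. The exact cancellation found in \cite{LAW} for two channels is then lost. In its place we prove an inequality that limits, over any sequence of updates, how often users can see their congestion grow by a large factor.

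Previous convergence results on general interference graphs rely on a special form of the payoffs. They cover linear latencies common to all users \cite{Bilo}, two channels or identical channels \cite{LAW,Tekin,SHS}, and particular access protocols \cite{ChenHuang}. Updates with a multiplicative threshold have been studied in classical \cite{ChienSinclair} and weighted \cite{CF} congestion games, and lower bounds for approximate equilibria of weighted games appear in \cite{CGGPW}. In those games all users of a resource see the same load and the same latency function. Hysteresis has also been used to stabilize the selection of a radio access technology \cite{Aryafar}, in a model without an interference graph.

Section~\ref{sec-review} reviews the results we use, and Section~\ref{sec-problem} defines the problem. Section~\ref{sec-fip} determines the threshold for convergence, and Section~\ref{sec-graph} applies it to common interference models. Section~\ref{sec-limits} treats hardness and non-existence, and Section~\ref{sec-conclusion} concludes.

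\section{A Review of Three Known Results}
\label{sec-review}

We rely on the following results from graph theory and complexity.

{\em The Motzkin--Straus inequality \cite{MS}.} If a graph $(V,E)$ has no independent set of more than $\alpha$ nodes, then for all nonnegative weights $p_u$,
\begin{equation}\label{eq:MS}
\Big(\sum_{u\in V}p_u\Big)^2\le\alpha\Big(\sum_{u\in V}p_u^2+2\sum_{\{u,v\}\in E}p_up_v\Big).
\end{equation}

{\em The Pure-Circuit problem \cite[Corollary 2.3]{Pure}.} An instance is a circuit, possibly with cycles, in which each node is the output of exactly one gate and an input of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to these rules.
\begin{itemize}
\item NOT: if the input is $b\in\{0,1\}$, the output is $1-b$.
\item NOR: the output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item PURIFY: at least one of the two outputs is in $\{0,1\}$, and if the input is in $\{0,1\}$ then both outputs equal it.
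\end{itemize}
Finding a solution is PPAD-complete.

{\em Digraphs in which small sets are dominated \cite[Theorem 4.4]{AHLNVW}.} For all positive integers $x$ and $y$ there is a finite digraph with no directed cycle of length at most $x$ in which, for every set of at most $y$ vertices, some vertex has an arc to every member of the set.

\section{Problem Formulation}
\label{sec-problem}

There are $N$ users, a finite set ${\cal R}$ of resources (channels), and an undirected interference graph on the users. The interference set $N_i$ consists of user $i$ and its neighbors, and $D=\max_i|N_i|$. User $i$ selects a strategy $\sigma_i\in\Sigma_i\subseteq2^{\cal R}$ and receives
\[
g^i(\sigma)=\sum_{r\in\sigma_i}g^i_r(n^i_r(\sigma)),
\]
where $n^i_r(\sigma)=1+|\{j\in N_i\setminus\{i\}:r\in\sigma_j\}|$. We call $n^i_r(\sigma)$ the {\em count} of $i$ on $r$, whether or not $i$ is currently using $r$.

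\begin{definition}
The {\em reuse number} of a graph is the largest size of an independent set contained in some $N_i$. For positive integers $\alpha,k$ and real $d>0$, the class ${\cal G}(\alpha,k,d)$ consists of all games in which
\begin{enumerate}
\item the reuse number is at most $\alpha$;
\item every strategy contains at most $k$ channels;
\item every $g^i_r(n)$ is nonnegative and non-increasing, and $n^dg^i_r(n)$ is non-decreasing.
\end{enumerate}
\end{definition}

Time sharing with arbitrary rates, $g^i_r(n)=\theta^i_r/n$, satisfies the third condition with $d=1$, and so does a constant payoff. The Shannon rate $B\log(1+S/(\eta+(n-1)I))$ satisfies it with $d=\max\{1,I/\eta\}$, because $\log(1+x)/x$ and $(\eta+(n-1)I)/n^d$ are non-increasing in $x$ and $n$, respectively.

\begin{definition}
For $\rho\ge1$, a {\em $\rho$-improvement} is an update by a single user whose new payoff exceeds $\rho$ times its old payoff. A profile that admits none is a {\em $\rho$-NE}. A game has the {\em $\rho$-FIP} if all sequences of $\rho$-improvements are finite. The {\em switching threshold} $\rho^*(\alpha,k,d)$ is the infimum of those $\rho\ge1$ for which every game in ${\cal G}(\alpha,k,d)$ has the $\rho$-FIP.
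\end{definition}

Some restriction on the decay of payoffs is unavoidable. This is shown by a two-user loop of the kind found by Milchtaich \cite{Milchtaich}.

\begin{example}
Two interfering users choose among channels $r,s,p$. Let $x>\rho$. The first user has $g_r(1)=x^3$, $g_r(2)=1$, $g_s\equiv x^2$ and $g_p\equiv x$. The second has the same payoffs with $r$ and $s$ exchanged. Every step of the loop $(r,r)$, $(p,r)$, $(p,s)$, $(s,s)$, $(s,p)$, $(r,p)$, $(r,r)$ gains a factor $x$.
\end{example}

Throughout we write $\kappa=k\alpha$ and
\[
\Lambda(y)=\frac{(y+1)^{y+1}}{y^y}=\exp\int_0^1\log\frac{y+x}{x}\,dx .
\]
For $y>0$ we have $ey<\Lambda(y)<e(y+1)$.

\section{Existence of the Finite Improvement Property with a Threshold}
\label{sec-fip}

In this section we show that the switching threshold lies between $\Lambda(\kappa-1)^d$ and $\Lambda(\kappa)^d$.

\subsection{Finite Improvement above the Threshold}

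Fix any sequence of updates at times $1,\dots,M$, from any initial profile. For now the updates need not be improvements, and payoffs play no role.

\begin{definition}[Stays]
{\em Stay $u$} begins with the update at time $u$ and lasts until the same user's next update, or until the sequence ends. One channel of the strategy adopted at time $u$ is {\em marked}. We denote by $a_u$ the user's count on that channel just after time $u$. We denote by $m_u$ the number of updates during the stay in which a neighbor of the user adopts a strategy containing that channel. If the strategy is empty we put $a_u=1$ and $m_u=0$.
\end{definition}

The count on the marked channel never exceeds $a_u+m_u$ during the stay. A stay can therefore be very harmful only if $a_u/m_u$ is small. The next lemma shows that such stays are rare, however the marks are chosen.

\begin{lemma}{\bf (Stay inequality)}\label{lem:stay}
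For every set $S$ of stays with $m_u>0$,
\[
\sum_{u\in S}\frac{a_u}{m_u}\ge\frac{|S|^2}{2\kappa M}.
\]
\end{lemma}

\begin{proof}
An {\em arrival} is a pair consisting of an update and a channel of the adopted strategy. There are at most $kM$ arrivals. For an arrival $z$, let $S_z$ be the set of stays in $S$ that are in progress at that time, belong to neighbors of the updating user, and have the channel of $z$ as their mark. Each $u\in S$ lies in exactly $m_u$ of these sets.

The stays in $S_z$ belong to distinct users. Join two of them when their users interfere. The resulting graph $(S_z,E_z)$ has no independent set larger than $\alpha$. Put
\[
P_z=\sum_{u\in S_z}\frac1{m_u},\quad
Q_z=\sum_{u\in S_z}\frac1{m_u^2}+\sum_{\{u,v\}\in E_z}\frac2{m_um_v}.
\]
By (\ref{eq:MS}) we have $P_z\le\sqrt{\alpha Q_z}$. Since $\sum_zP_z=|S|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
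|S|^2\le\kappa M\sum_zQ_z .
\end{equation}

The square terms contribute $\sum_{u\in S}1/m_u$ to $\sum_zQ_z$. Now take stays $v<u$ that form an edge of some $E_z$. They do so for at most $m_v$ arrivals, so they contribute at most $2/m_u$ in total. Moreover, when stay $u$ begins, stay $v$ is in progress, belongs to a neighbor, and uses the marked channel of $u$. For a given $u$ there are thus at most $a_u-1$ such stays $v$. It follows that
\[
\sum_zQ_z\le\sum_{u\in S}\frac{1+2(a_u-1)}{m_u}\le2\sum_{u\in S}\frac{a_u}{m_u},
\]
which together with (\ref{eq:CS}) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:product}
$\prod_{u=1}^M(1+m_u/a_u)\le\Lambda(\kappa)^M$.
\end{lemma}

\begin{proof}
List the ratios $a_u/m_u$ with $m_u>0$ as $y_1\le\dots\le y_h$, where $h\le M$. Put $x_j=(2j-1)/(2\kappa M)$. Applied to the first $j$ stays in this list, Lemma~\ref{lem:stay} says that $\sum_{l\le j}(y_l-x_l)\ge0$.

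The function $f(y)=\log(1+1/y)$ is positive, decreasing and convex. Hence the numbers $c_j=-f'(y_j)$ are positive and non-increasing. With $c_{h+1}=0$, convexity and summation by parts give
\begin{align*}
\sum_{j\le h}\big(f(x_j)-f(y_j)\big)&\ge\sum_{j\le h}c_j(y_j-x_j)\\
&=\sum_{j\le h}(c_j-c_{j+1})\sum_{l\le j}(y_l-x_l)\ge0 .
\end{align*}
The midpoint rule underestimates the integral of a convex function, so
\[
\sum_{j\le h}f(y_j)\le\sum_{j\le M}f(x_j)\le M\int_0^1f(x/\kappa)\,dx .
\]
The last integral is $\log\Lambda(\kappa)$.
\end{proof}

On average, then, a user's count grows by a factor of at most $\Lambda(\kappa)$ per stay. This cannot keep pace with updates that gain more than $\Lambda(\kappa)^d$ each.

\begin{theorem}\label{thm:upper}
Every game in ${\cal G}(\alpha,k,d)$ has the $\rho$-FIP, and hence a $\rho$-NE, for all $\rho\ge\Lambda(\kappa)^d$. If $\rho>\Lambda(\kappa)^d$, then every sequence of $\rho$-improvements that are best responses has length at most
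\[
\frac{N\log(\rho D^d)}{\log(\rho/\Lambda(\kappa)^d)} .
\]
\end{theorem}

\begin{proof}
First let $\rho>\Lambda(\kappa)^d$, and consider $M$ successive $\rho$-improvements. In each stay, mark the channel that maximizes $m_u/a_u$, and put $\lambda_u=1+m_u/a_u$. During stay $u$, the user's count on each of its channels grows by a factor of at most $\lambda_u$. Its payoff therefore falls by a factor of at most $\lambda_u^d$.

Let $\pi_u>0$ be the payoff of the updating user just after time $u$. If its next update is at time $v$, then $\pi_v>\rho\pi_u\lambda_u^{-d}$. Let $C\ge1$ bound, for every user, the ratio of its payoff after its last update to its payoff after its first. There are at least $M-N$ pairs of successive updates by the same user. Multiplying their inequalities and using Lemma~\ref{lem:product}, we get
\[
\rho^{M-N}\le C^N\prod_u\lambda_u^d\le C^N\Lambda(\kappa)^{dM}.
\]
Thus $M\le N\log(\rho C)/\log(\rho/\Lambda(\kappa)^d)$. We may always take $C$ to be the ratio of the largest to the smallest positive payoff in the game, which proves the $\rho$-FIP.

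For the second statement let $V_i=\max_{\sigma_i}\sum_{r\in\sigma_i}g^i_r(1)$. User $i$ never receives more than $V_i$, and a best response gives it at least $V_i/D^d$. So we may take $C=D^d$.

Finally let $\rho=\Lambda(\kappa)^d$. A game has finitely many possible updates, so there is a $\rho'>\rho$ such that each of its $\rho$-improvements is a $\rho'$-improvement. The first case then applies.
\end{proof}

\subsection{Counter-Example below the Threshold}

We now show that the constant $e$ in this bound cannot be improved. The example is a hierarchy in which each level drives a slightly more numerous level from channel to channel. After many levels there are enough users at the bottom to drive those at the top.

Let $\beta=\kappa-1\ge1$. Take a rational $\gamma\in(0,\beta)$, a number $\epsilon>0$, and integers $s_1,\dots,s_L$ with $L\ge2$. We require that each $\gamma s_l$ be an even integer, that $\gamma s_l$ divide $s_{l+1}$, and that $\beta s_l\le\epsilon s_{l+1}$. These conditions allow us to choose $s_1$ first, then $L$, and then the other sizes.

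\begin{definition}[Cascade]
A cascade has a {\em root} of $\gamma s_L$ users, and {\em groups} on levels $L,\dots,1$. A group on level $l$ has $s_l$ users. Level $L$ has one group, whose {\em parent} is the root. Each group on level $l+1$ is divided into {\em blocks} of $\gamma s_l$ users, and each block is the parent of $\beta$ groups on level $l$.

Users hold {\em sites} and channels, and two users interfere when they hold a common site. Each group has a {\em cell}, which is a pair (site, channel). The root users hold just the site and channel of the top group's cell. Level-$1$ users hold just those of their own group's cell. The users in a block of a group with cell $(c,r)$ hold $c$ and $r$, together with $\alpha-1$ sites and $k-1$ channels created for this block. These form $\beta$ pairs other than $(c,r)$, which are the cells of the block's $\beta$ children.
\end{definition}

Every user holds at most $\alpha$ sites, so the reuse number is at most $\alpha$. Each level has $\beta/\gamma$ times as many users as the level above it. The number of groups on level $1$ is therefore
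\begin{equation}\label{eq:leaves}
(\beta/\gamma)^{L-1}s_L/s_1 .
\end{equation}

\begin{claim}\label{claim:cascade}
Let user $i$ belong to a group $X$ on level $l$ with cell $(c,r)$. The users in $N_i$ who hold $r$ are those of $X$, those of its parent, and at most $\epsilon s_l$ others.
\end{claim}

\begin{proof}
We first show that only a group and its parent hold both components of the group's cell. At least one component is created at the parent, and so is held only there and below. Of the sites and channels of any block, a child and its descendants hold only the two that form the child's cell. This excludes the group's siblings and their descendants. It also excludes the group's own descendants, since no child of one of its blocks has the same cell as the group.

Now apply this to $(c',r)$ for each site $c'$ of $i$. For $c'=c$ we obtain $X$ and its parent. Every other site adds one child of $i$'s block, and these children have at most $\beta s_{l-1}\le\epsilon s_l$ users in total. On level $1$ there is no other site.
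\end{proof}

\begin{theorem}\label{thm:lower}
If $\kappa\ge2$ and $1\le\rho<\Lambda(\kappa-1)^d$, then some game in ${\cal G}(\alpha,k,d)$ has a loop of $\rho$-improvements.
\end{theorem}

\begin{proof}
Choose $\gamma$ so close to $\beta$, and $\epsilon$ so small, that $d\int_0^1\log\frac{\gamma+x}{\epsilon+x}\,dx>\log\rho$. By convergence of Riemann sums there is an integer $Q$ with
\begin{equation}\label{eq:Q}
\prod_{j=1}^Q\left(\frac{\gamma+1-j/Q}{\epsilon+j/Q}\right)^d>\rho^{Q+3}.
\end{equation}
Take a cascade in which all $s_l$ are multiples of $Q$, with $s_1^d>\rho^{Q+3}$ and $(\beta/\gamma)^{L-1}\ge\gamma s_1$. By (\ref{eq:leaves}) we can assign to each root user $i$ its own level-$1$ group $X_i$. If $\alpha\ge2$, give $i$ and $X_i$ a new common site, so that these users hold two sites each. If $\alpha=1$ the graph is already complete.

The loop passes through phases $1,\dots,Q+3$ and returns to phase $1$. Each user updates once in each transition. Different phases use disjoint sets of channels.
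\begin{itemize}
\item In phase $q\le Q$, each user occupies the $q$-th copies of the channels it holds.
\item In phases $Q+1$ and $Q+3$, all users occupy an idle channel.
\item In phase $Q+2$, each root user $i$ and its group $X_i$ occupy a channel $r_i$ of their own. All other users occupy an idle channel.
\end{itemize}
In the transitions into phases $Q+2$ and $Q+3$, the root users move first. In the transition into a phase $q\le Q+1$, users move level by level from the bottom, and the root moves last. To fix the order within a group, split it into $Q$ equal parts numbered modulo $Q$, and let them move in the order $q+1,\dots,q+Q$.

Consider a user in a level-$l$ group with cell $(c,r)$, and its count on the copy of $r$ in a phase $q\le Q$. When it enters, neither its parent nor any root user has arrived. If its part is the $j$-th to enter, Claim~\ref{claim:cascade} shows that its count is then at most $(\epsilon+j/Q)s_l$. When it leaves, its whole parent is present. If its part is the $j$-th to leave, its count is then at least $(\gamma+1-j/Q)s_l$. Over the $Q$ phases the user takes each entering position once and each leaving position once.

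Give this user payoff $\theta_qn^{-d}$ on the $q$-th copy of $r$, and zero on its other channels of that phase. In the last three phases give it a constant payoff $\theta_q$. Let $\mu_q$ be the ratio of its payoff on entering phase $q$ to its payoff just before leaving. This ratio does not depend on $\theta_q>0$, and by (\ref{eq:Q}),
\begin{equation}\label{eq:mu}
\mu_1\mu_2\cdots\mu_{Q+3}>\rho^{Q+3}.
\end{equation}
Give a root user $i$ payoff $\theta_{Q+2}n^{-d}$ on $r_i$ and constant payoffs $\theta_q$ in the other phases. It enters $r_i$ with count $1$ and leaves with count $s_1+1$, so (\ref{eq:mu}) holds for it too.

Finally, for each user separately, let $\mu>\rho$ be the geometric mean of its ratios $\mu_q$. Set $\theta_1=1$, and choose $\theta_2,\dots,\theta_{Q+3}$ in turn so that its updates into phases $2,\dots,Q+3$ each gain exactly $\mu$. The gains around the loop have product $\prod_q\mu_q$, so the remaining update also gains $\mu$. Every update in the loop is thus a $\rho$-improvement.
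\end{proof}

Combining the two theorems, and using $\rho^*\ge1$ when $\kappa=1$, we obtain our main result.

\begin{corollary}
For all $\alpha$, $k$ and $d$,
\[
e(k\alpha-1)<\rho^*(\alpha,k,d)^{1/d}<e(k\alpha+1).
\]
\end{corollary}

The constant payoffs in the example are only a convenience. Attach to each user a private clique of stationary users, with $F$ of them on each of its constant-payoff channels, and replace the constant $\theta$ by $\theta(F/n)^d$. For large $F$ the loop survives, and the reuse number grows by at most one. So for single-channel users the threshold is $e\alpha+O(1)$ even if all payoffs have the form $\theta^i_r/n$.

\section{Sufficient Conditions on Network Geometry}
\label{sec-graph}

We next apply Theorem~\ref{thm:upper} to standard interference models. In a unit disk graph $\alpha\le5$: among six neighbors of a point, two subtend an angle of at most $60^\circ$ at it and so interfere. If users are links that interfere when they share an endpoint, then $\alpha\le2$. Since $\Lambda(5)<15$ and $\Lambda(2)<7$, we have the following.

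\begin{corollary}
Let $k=d=1$. Every game on a unit disk graph has the $15$-FIP, and every game on a line graph has the $7$-FIP. With these factors, best responses terminate within $O(N\log(2D))$ updates, for any number of channels.
\end{corollary}

The argument does not require interference to be binary or symmetric. Suppose that user $j$ causes interference $w_{ij}\ge0$ at user $i$, as in \cite{SHS}. The count of $i$ on $r$ becomes $1+\sum_{j\ne i:\,r\in\sigma_j}w_{ij}$, and $D$ becomes the largest possible count. Payoffs are defined, and satisfy our assumptions, for real $n\ge1$. Call $i$ and $j$ {\em close} if $w_{ij}\ge1$ and $w_{ji}\ge1$. Let $\alpha_j(\tau)$ be the largest size of a subset of $\{i\ne j:w_{ij}>\tau\}$ that contains no close pair.

\begin{theorem}
The conclusions of Theorem~\ref{thm:upper} hold in the weighted model for any real $\alpha>0$ such that $\int_0^\infty\alpha_j(\tau)\,d\tau\le\alpha$ for all $j$.
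\end{theorem}

\begin{proof}
In the definition of $m_u$ for a stay of user $i$, count each update by a user $j\ne i$ with weight $w_{ij}$. Only Lemma~\ref{lem:stay} needs to be checked again.

For an arrival $z$ of user $j$, define $S_{z,\tau}$ as before, with $\{i\ne j:w_{ij}>\tau\}$ in place of the neighbors of $j$. Join two stays when their users are close. Then $P_{z,\tau}\le\sqrt{\alpha_j(\tau)Q_{z,\tau}}$. Now replace every sum over $z$ by a sum over $z$ and an integral over $\tau>0$. The pairs $(z,\tau)$ with $u\in S_{z,\tau}$ have total measure $m_u$, so Cauchy--Schwarz again gives (\ref{eq:CS}), and a joined pair $v<u$ again contributes at most $2/m_u$. Each such $v$ adds at least $1$ to $a_u$, so there are at most $a_u-1$ of them, as before.
\end{proof}

For example, place users in the plane and let $w_{ij}=\min\{1,\mathrm{dist}(i,j)^{-\nu}\}$, with path loss exponent $\nu>2$. Packing disks of radius $1/2$ gives $\alpha_j(\tau)\le(1+2\tau^{-1/\nu})^2$ for $\tau<1$. We may therefore take $\alpha=1+\frac{4\nu}{\nu-1}+\frac{4\nu}{\nu-2}$, whatever the number and positions of the users.

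\section{Limits on Centralized Channel Assignment}
\label{sec-limits}

Theorem~\ref{thm:lower} uses an unfavorable order of updates, so one might hope that a central planner could do much better. We show in this section that it cannot do so efficiently, unless PPAD has polynomial-time algorithms. We take $k=d=1$. Every user may select any one channel, and all payoffs not specified are zero.

Both constructions below use the same element. Fix an integer $t>\rho$ and put $K=t^2$. An {\em $m$-switch} is a user with a {\em sensing} channel of payoff $tm/n$ and a {\em fallback} channel of constant payoff $1$. It is {\em active} when it uses its sensing channel. In a $\rho$-NE it uses one of these two channels, and its count $n$ on the sensing channel satisfies
\begin{equation}\label{eq:switch}
n\le m\ \Rightarrow\ \text{active},\qquad n\ge Km\ \Rightarrow\ \text{inactive},
\end{equation}
since otherwise it could gain a factor of at least $t$.

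\subsection{Hardness of Computing an Approximate Equilibrium}

\begin{theorem}\label{thm:ppad}
Fix $\alpha$ and $\rho$ with $2\le\rho<\alpha-1$. Finding a $\rho$-NE of a game in ${\cal G}(\alpha,1,1)$ is PPAD-hard, even for games that have a $2$-NE.
\end{theorem}

\begin{proof}
We reduce from Pure-Circuit. Switches will implement the gates, and cascades will restore the strength of the signals.

{\em Parameters.} Let $\beta=\alpha-1$, and choose $\gamma<\beta$ and $\epsilon$ with $\gamma>\rho(1+\epsilon)$. Take a cascade with $s_1\ge\max\{K^2,K/\epsilon\}$, with $L$ even, and with $(\beta/\gamma)^{L-1}\ge4K^2(K+1)\gamma s_1$. Put
\[
p=\gamma s_L,\quad h_0=(K+1)p,\quad h_1=2Kh_0,\quad W=2Kh_1.
\]
By (\ref{eq:leaves}), level $1$ has at least $W$ groups. The channels of the game are $r_0,r_1,r_*$ and $y_1,\dots,y_W$.

{\em Construction.} Each node of the circuit is represented by a {\em wire}. This is a clique of $W$ $1$-switches, of which the $j$-th senses $y_j$ and falls back on $r_*$. The {\em value} of a wire is the number of its users on $r_*$. We read the values $0$ and $W$ as the bits $0$ and $1$, and all other values as $\bot$.

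Each wire is the output of one {\em module}. A module has one or two input wires and parameters $h\in\{h_0,h_1\}$ and $c\in\{0,1\}$. It consists of the following users.
\begin{itemize}
\item A clique $U$ of $Kp$ users, each a $2h$-switch that senses $r_*$ and falls back on $r_1$. They are adjacent to all users of the input wires.
\item A clique $U'$ of $p$ users, each a $p$-switch that senses $r_*$ and falls back on $r_0$. They are adjacent to all of $U$.
\item A copy of the cascade graph, with $U\cup U'$ in place of the root. Users in its groups have payoff $1/n$ on both $r_0$ and $r_1$.
\item For each $j\le W$, a {\em relay}: a clique of $K$ users, each a $K$-switch that senses $r_c$ and falls back on $y_j$. They are adjacent to the $j$-th user of the output wire and to all users of one level-$1$ group, a different group for each $j$.
\end{itemize}
A NOT or NOR gate is one module with $c=0$ and $h=h_0$. A PURIFY gate is two modules with $c=1$ and a common input, one with $h=h_0$ and one with $h=h_1$.

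Each wire feeds at most two modules. Hence the interference set of a switch or a level-$1$ user is covered by three cliques, and that of any other user by $\alpha$ cliques. The game lies in ${\cal G}(\alpha,1,1)$, and every module has constant size.

{\em Every $\rho$-NE solves the circuit.} Consider a module, and let $z$ be the total value of its inputs. By (\ref{eq:switch}), if $z\le h$ then $U$ is on $r_*$ and therefore $U'$ is on $r_0$. Call this case $b=0$. If $z\ge2Kh$ then $U$ is on $r_1$ and therefore $U'$ is on $r_*$. Call this case $b=1$. In both cases the root has at least $p$ users on $r_b$ and none on $r_{1-b}$.

Suppose the parent of a level-$l$ group has at least $\gamma s_l$ users on one of $r_0,r_1$ and none on the other. A user of the group has count above $\gamma s_l$ on the first channel. On the second its count is at most $(1+\epsilon)s_l$, by Claim~\ref{claim:cascade} and because a relay has at most $\epsilon s_1$ users. The whole group is therefore on the second channel. So the levels alternate, and since $L$ is even, level $1$ is on $r_b$.

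If $b=c$, then (\ref{eq:switch}) makes all relays inactive, and the output wire has value $W$. If $b\ne c$, the relays are active and the output has value $0$. The NOT and NOR rules follow, as does the PURIFY rule for inputs $0$ and $1$. For an arbitrary input to PURIFY, either $z\ge h_1=2Kh_0$ or $z\le h_1$, so one of its two modules outputs a bit.

{\em A $2$-NE exists.} The payoffs available to the users of a module and of its output wire depend on other users only through $z$. Call a configuration of these users {\em stable} if none of them has a $2$-improvement. Put $z^*=2ht$. The configuration described above for $b=0$ is stable for all $z\le z^*$, because users of $U$ have count at most $z^*+h\le2z^*$ and all others are best responding. The configuration for $b=1$ is stable for all $z\ge z^*$.

If $|z-z^*|\le4$, every output value occurs in a stable configuration. To see this, put $p$ users of $U$ on $r_1$, the rest of $U$ on $r_*$, and $U'$ on $r_0$. Users of $U$ have counts in $[z^*/2,2z^*]$ on $r_*$, and users of $U'$ have counts above $(K-1)p\ge tp$, so none of them has a $2$-improvement. Split every block evenly between $r_0$ and $r_1$. Every group now has a balanced parent. However the group itself is arranged, the two counts of any member differ by a factor of at most $1+2(1+\epsilon)/\gamma<2$. We may thus put exactly $tK$ users of each level-$1$ group on $r_c$. Relay users then have sensing payoffs in $[1/2,1]$ and may use either channel. Put $t-1$ users of the $j$-th relay on $y_j$. The users of the output wire are now indifferent, so the wire may take any value.

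For each module define a continuous function of real $z$. It equals the output value of case $b=0$ for $z\le z^*-2$, equals that of case $b=1$ for $z\ge z^*+2$, and is linear in between. Together these functions map the cube of real wire values in $[0,W]$ into itself. Take a fixed point, which exists by Brouwer's theorem, and round every wire value down. This changes each $z$ by less than $2$. By the two preceding paragraphs, every module has a stable configuration with the rounded inputs and output. These configurations form a $2$-NE.
\end{proof}

For fixed $\alpha$, Theorem~\ref{thm:upper} finds an $e(\alpha+1)$-NE in polynomial time. Unless PPAD has polynomial-time algorithms, no efficient method improves on this guarantee by more than a factor $e+o(1)$ as $\alpha\to\infty$.

\subsection{Counter-Example to Existence for 3 Resources}

Finally, the dependence on $\alpha$ cannot be removed even with unlimited computation. We use the digraphs of Section~\ref{sec-review}, which were introduced in \cite{AHLNVW} to exclude small-support equilibria of bimatrix games. Here congestion within cliques keeps the set of active users small.

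\begin{theorem}\label{thm:none}
For every integer $t\ge2$ there is a game in ${\cal G}(4t^2+1,1,1)$ with three channels that has no $\rho$-NE for any $\rho<t$.
\end{theorem}

\begin{proof}
Let $T$ be a multiple of $3$ with $2^T\ge2K^2+K$, and put $J=\prod_{j=1}^T(K2^j)$. Take a digraph $H$ with no directed cycle of length at most $2K^2$ in which, for every set of at most $K2^TJ$ vertices, some vertex has arcs to all of them.

The users form layers $0,\dots,T$. Layer $T$ is one clique, and every other layer consists of $2K$ disjoint cliques. Users in layer $j$ are $2^j$-switches that sense channel $j$ and fall back on channel $j+1$, both modulo $3$.

Each clique in layer $0$ has one user for every vertex of $H$, and this vertex is the user's {\em label}. For $j\ge1$, a {\em selection} is a set consisting of $2^{j-1}$ users from each clique of layer $j-1$. It has $K2^j$ members. For every selection, each clique of layer $j$ contains $2^j$ users whose neighbors in layer $j-1$ are exactly the members of that selection. We call these members their {\em inputs}. The labels of such a user are all the labels of its inputs, so no user has more than $J$ labels. Lastly, a user in layer $0$ is adjacent to a user in layer $T$ unless its label has arcs to all labels of that user.

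Every interference set lies within $4K+1$ of the cliques, which bounds the reuse number. Suppose there is a $\rho$-NE with $\rho<t$. A user's count on its sensing channel comes from itself, the other active users of its clique, and its inactive inputs. For a user in layer $0$ or $T$ it also includes the active neighbors in the other of these two layers. From (\ref{eq:switch}) we get two facts:
\begin{enumerate}
\item[(a)] each clique in layer $j$ has fewer than $K2^j$ active users;
\item[(b)] each active user outside layer $0$ has an active input.
\end{enumerate}

By (a), some vertex $v$ of $H$ has arcs to all labels of all active users in layer $T$. If a clique in layer $0$ had no active user, its user with label $v$ would have count $1$, contradicting (\ref{eq:switch}). So each clique in layer $0$ has an active user.

By induction, each clique in layer $j<T$ has at least $2^j$ active users. Indeed, for $j\ge1$ there is a selection made of active users. If the clique had fewer than $2^j$ active users, one of its $2^j$ users with these inputs would be inactive with count at most $2^j$.

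In the same way, layer $T$ has at least $K$ active users. Otherwise some user there would be inactive while all its inputs are active. Layer $0$ has fewer than $2K^2$ active users by (a), so this user's count would be at most $K+2K^2\le2^T$.

Now take any active user in layer $0$. Its count is below $K$, so it is non-adjacent to some active user in layer $T$. Its label therefore has arcs to all labels of that user. By repeated use of (b), one of these is the label of an active user in layer $0$. The labels of the active users in layer $0$ thus form a nonempty set of fewer than $2K^2$ vertices, each with an arc into the set. Such a set contains a directed cycle, contradicting the choice of $H$.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

We have shown that, for payoffs with polynomial decay, the hysteresis needed to stabilize selfish channel selection is governed by the amount of spatial reuse within a neighborhood. For single-channel users with time sharing, the worst-case threshold is $e\alpha+O(1)$. A constant factor therefore suffices in the usual geometric models, however many users and channels there are and however much they differ. Below $\alpha-1$ (and from $2$ upward) a stable assignment is PPAD-hard to find, and no constant factor guarantees that one exists on all graphs.

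Two questions remain open. For $k=d=1$, the least factor that guarantees the mere existence of an approximate equilibrium is only known to lie between orders $\sqrt\alpha$ and $\alpha$. Also, our lower bounds range over all graphs of a given reuse number, so the best constant for unit disk graphs may be well below $15$.

\end{document}
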